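# Balanced Memory Classifiers: Dimension-Free Robustness from an Expert Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory classifier sends each input to the most similar of a few stored training points, and applies a classifier trained for that point. It was proposed to turn an expert's similarity function into robustness against distribution shift. We show that this routing rule admits no dimension-free guarantee, and that one change supplies such a guarantee: offset the scores so that all memories receive equal load. For every positive semidefinite similarity and every distribution, soft balanced routing to $q$ random memories changes each normalized linear feature by $O(1/\log q)$ in mean square. This rate is optimal. Hard balanced routing is also dimension-free, but its rate is $1/\log\log q$ up to a factor $\log\log\log q$, with a lower bound that comes from algebraic-geometry codes. We obtain a classifier that is minimax optimal under all regular population shifts at once, and a finite-sample Cover–Hart inequality that survives unknown blur, contrast, brightness and noise.

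## 1 Introduction

Experts can often say which inputs are alike, even when they cannot write down a classifier. Dutta, Yang, Bernardis, Dobriban and Lee (2022) proposed *memory classifiers* to use this knowledge. A similarity function routes each input to a stored training point, called a memory, and a local classifier makes the prediction. Their experiments show gains under image corruptions. Their theorem concerns test data from the training distribution, and leaves robustness unexplained.

As a motivating example, take $2N$ equally likely inputs, half with each label. Give them distinct values $a_x$, in $[0.7,0.8]$ for positive inputs and in $[0.2,0.3]$ for negative ones. Let

$$
\mathrm{sim}(x,x')=\begin{cases}1,&x=x',\\ a_xa_{x'},&x\ne x'.\end{cases}
$$

This similarity is built on a feature that separates the classes with a wide margin. Yet every input that is not itself a memory chooses the memory with the largest $a$. With $q$ memories and constant local classifiers, all but $q$ inputs receive the same prediction. If the test population moves to the other class, the error is at least $1-q/N$, while a constant classifier would be perfect. No choice of memories helps, because one of them always becomes a hub.

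High dimension could hold many other obstacles, so we ask:

*Can routing by an expert's similarity guarantee robustness, whatever the distribution and whatever the dimension?*

We show that it can, and that removing hubs is enough. A *balanced memory classifier* subtracts one offset from the score of each memory so that all memories are used equally often. The memories can be drawn at random. The offsets solve a convex problem that needs no labels.

**Contributions:** 1. We determine how accurately routing can preserve the expert's features, with no assumption on the distribution or the dimension. The worst-case distortion is constant without balancing, of order $1/\log\log q$ (up to a triple logarithm) with hard balancing, and of order $1/\log q$ with soft balancing. 2. We show that soft balanced routing with local empirical risk minimization competes with the best classifier for every regular population shift. Its rate is optimal among all learning algorithms. 3. We show that refitting the offsets on unlabeled corrupted inputs competes with large-margin classifiers trained on *labeled* corrupted inputs. No classifier fixed in advance can do this, whatever augmentation it was trained with.

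## 2 Overview

We assume that $\mathrm{sim}(x,x')=\langle\phi(x),\phi(x')\rangle$ for a measurable map $\phi$ into the unit ball of a separable Hilbert space. This includes cosine similarity, Gaussian kernels, and the same-predicted-class similarity used by Dutta et al. The algorithms evaluate only $\mathrm{sim}$. Let $P$ be the training distribution or its input marginal, as the context requires. The memories $m_1,\dots,m_q$ are independent draws from $P$ unless stated otherwise.

**Step 1: Balanced Routing.** A *router* gives each input $x$ a probability vector $p(x)$, and draws an index $J\in[q]$ from it. It is *balanced* if $\int p_j\,dP=1/q$ for every $j$. The *soft balanced router* with parameter $\beta$ is

$$
p_j(x)\ \propto\ \exp\big(\beta\,(\mathrm{sim}(x,m_j)-b_j)\big), \tag{1}
$$

with offsets $b_j$ chosen to make it balanced. A *hard balanced router* maximizes the mean similarity among balanced routers. By Kantorovich duality, it sends $x$ to a maximizer of $\mathrm{sim}(x,m_j)-b_j$ for suitable offsets, splitting ties if necessary. The original *nearest-memory rule* is the hard rule with $b=0$.

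**Step 2: Classification.** Output $F(x)=h_J(x)$, where $h_j$ is the local classifier of memory $j$. The risk of $F$ averages over $J$.

### 2.1 Balanced Memory Classifiers: Formal Analysis

In high dimension, most inputs are far from every memory. We therefore measure the displacement one direction at a time. Write $\mathbb E_X$ for the expectation over $X\sim P$ and $J$ with the memories fixed, and $\mathbb E$ for the full expectation. The *distortion* of a router is

$$
\lambda=\sup_{\|v\|=1}\mathbb E_X\,\langle v,\phi(X)-\phi(m_J)\rangle^2 .
$$

Let $N(\rho)$ be the least number of measurable sets of feature diameter at most $\rho$ that cover $P$-almost all inputs. Put

$$
N_\beta=\inf_{\rho>0}N(\rho)\,e^{\beta\rho^2/2}\le e^{2\beta}.
$$

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (Routing).**

**(a) Soft balancing.** *For every similarity, every $P$, every $q$ and every $\beta\ge1$,*

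$$
\mathbb E\lambda\le \frac2\beta+30\sqrt{N_\beta/q}. \tag{2}
$$

*In particular, for $q\ge55$ and $\beta=\frac14\log q$, we have $\mathbb E\lambda\le C/\log q$. Conversely, for each $q\ge 2$ there are a similarity and a distribution on which every router, with any $q$ memories, has $\lambda\ge c/\log q$.*

**(b) Hard balancing.** *Let $q_0$ be sufficiently large. For every similarity and every $P$, there is $q\le q_0$ with*

$$
\mathbb E\lambda\le C\,\frac{\log\log\log q_0}{\log\log q_0}.
$$

*Conversely, there are a similarity and a distribution on which $\mathbb E\lambda\ge c/\log\log q_0$ for every $q\le q_0$.*

**(c) No balancing.** *For every $q$ there are a similarity and a distribution on which the nearest-memory rule has $\lambda\ge c$, for every choice of at most $q$ memories. On the same instance, rule (1) with $b=0$ and random memories has $\mathbb E\lambda\ge c$ for every $\beta\ge 0$.*

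The proofs are in Appendices A.1–A.5. The main step is an inequality showing that a balanced coupling has sub-Gaussian displacement in every direction.

The bound (2) improves when the features are few. In $D$ dimensions $N_\beta\le 2(5\sqrt\beta)^D$, so $\beta=q^{2/(D+4)}$ gives $\mathbb E\lambda=O_D(q^{-2/(D+4)})$. Part (b) shows that the softness in (1) matters: in the worst case, making the routing hard costs a full exponential in the number of memories.

## 3 Learning Balanced Memory Classifiers

### 3.1 Fitting the offsets

The offsets minimize the convex function

$$
\Psi(b)=\frac1\beta\int\log\Big(\frac1q\sum_{j}e^{\beta(\mathrm{sim}(x,m_j)-b_j)}\Big)dP(x)+\frac1q\sum_j b_j . \tag{3}
$$

Indeed, $\partial\Psi/\partial b_j=1/q-\int p_j\,dP$. This is a dual form of entropic optimal transport, and its empirical version is solved by Sinkhorn's iteration.

### 3.2 Training the local classifiers

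Each local classifier is trained on the data weighted by its routing probability.

> **Algorithm 1: Training a Balanced Memory Classifier**
>
> **Input:** $n$ labeled examples, a similarity, a hypothesis class $H$, and a number $q$.
>
> 1. Split the data into three equal parts. Take $q$ inputs from the first part as memories, and set $\beta=\frac14\log q$.
> 2. Minimize (3), with $P$ replaced by the empirical distribution of the second part. Define $p$ by (1).
> 3. For each $j$, choose $h_j\in H$ minimizing $\sum_i p_j(x_i)\mathbf 1[h(x_i)\ne y_i]$ over the third part.

We assume the usual measurability conditions on $H$.

## 4 Case Studies

Call a function $g$ of the input *$L$-regular* if some linear operator $V$ with Hilbert–Schmidt norm at most $L$ satisfies

$$
|g(x)-g(x')|\le\|V(\phi(x)-\phi(x'))\|\quad\text{for all }x,x'.
$$

The operator is not known to the learner. The definition covers functions of norm at most $L$ in the kernel space of $\mathrm{sim}$. It also covers networks on $\phi$ whose first layer has Frobenius norm at most $L$ and whose remaining layers form a 1-Lipschitz map. Summing over the rows of $V$ gives, for all such $g$ at once,

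$$
\mathbb E_X\big(g(X)-g(m_J)\big)^2\le L^2\lambda. \tag{4}
$$

### 4.1 Case Study: Population Shift

Let $\mathcal Q_L$ consist of the distributions $dQ(x,y)=w(x)\,dP(x,y)$ with $w\ge0$ and $L$-regular. Write $R_Q$ for the classification error under $Q$. We compare $F$ with the best member of $H$ chosen with full knowledge of $Q$:

$$
\mathrm{Reg}_Q(F)=R_Q(F)-\inf_{h\in H}R_Q(h).
$$

**Theorem 2.** *Let $H$ have VC dimension $d\ge1$, and let $55\le q\le(n/d)^{1/4}$. For every similarity, every $P$ and every $L\ge0$, Algorithm 1 satisfies*

$$
\mathbb E\sup_{Q\in\mathcal Q_L}\mathrm{Reg}_Q(F)\le C\left(\frac{L}{\sqrt{\log q}}+q\sqrt{\frac dn}\right).
$$

*Conversely, let $n$ be large, let $1\le L\le\sqrt{\log n}$, and let $H$ consist of the two constant classifiers. There is a similarity for which every learning algorithm has, on some $P$,*

$$
\mathbb E\sup_{Q\in\mathcal Q_L}\mathrm{Reg}_Q(F)\ge \frac{cL}{\sqrt{\log n}} .
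$$

The algorithm sees no test data and does not use $L$. For fixed $d$, taking $q$ to be a small power of $n$ matches the lower bound. With $L=0$, the same classifier has polynomially small regret on the training distribution. By contrast, the two shifts in the introductory example are 5-regular, and the nearest-memory rule has regret near one on one of them. The proof is in Appendix A.6.

### 4.2 Case Study: Unknown Corruptions

Now let $(X,Y)\sim P$, with $Y\in\{\pm1\}$, and suppose that we observe a corrupted input $\tilde X$ with features

$$
\phi(\tilde X)=A\phi(X)+\tau+\xi,\qquad 0\preceq A\preceq I. \tag{5}
$$

The self-adjoint operator $A$ and the vector $\tau$ are unknown. The noise may depend on $(X,Y)$. It satisfies $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, where $\sigma\le1$. Corrupted features need not lie in the unit ball.

With pixels as features, (5) includes brightness and contrast changes, periodic Gaussian blur, block-average pixelation, and desaturation. For images with $D$ pixels scaled to the unit ball, Gaussian pixel noise of fixed strength has $\sigma=O(D^{-1/2})$, even if its energy exceeds that of the image.

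We keep the clean memories and their labels $y_j$. We refit the offsets to balance the distribution of $\tilde X$, and predict $y_J$. The benchmark is

$$
\mathrm{err}_\gamma=\inf_G\ \Pr\big[\,Y\,G(\phi(\tilde X))<\gamma\,\big],
$$

where $G$ ranges over the 1-regular functions on the feature space. These include all affine scores with a unit weight vector.

**Theorem 3.** *For $q\ge55$, $\beta=\frac14\log q$, every $P$, every corruption (5) and every $\gamma\in(0,1]$,*

$$
\Pr[y_J\ne Y]\le 2\,\mathrm{err}_\gamma+\frac C{\gamma^2}\left(\frac1{\log q}+\sigma\sqrt{\log q}\right).
$$

*If the corrupted features lie in the unit ball, it suffices to fit the offsets on $q^4$ unlabeled corrupted inputs.*

Some adaptation is necessary. Let $\phi(X)=Ye/2$ for a unit vector $e$ and a uniform label, and let $\tau=\pm e/2$. Both corrupted problems have margin $1/2$, but they give the origin opposite labels. Every fixed classifier has error at least $1/4$ on one of them. The proof of Theorem 3 is in Appendix A.7.

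## 5 Related Work

The factor two in Theorem 3 goes back to the asymptotic bound of Cover and Hart (1967). Standard finite-sample bounds for nearest neighbors involve covering numbers (Kulkarni and Posner, 1995) or smoothness relative to the data distribution (Chaudhuri and Dasgupta, 2014). Radovanović et al. (2010) documented hubs in high dimension. Balancing itself is an established technique, for example in mixtures of experts (Lewis et al., 2021) and domain adaptation (Courty et al., 2017). Landa et al. (2021) proved that doubly stochastic normalization removes the effect of high-dimensional heteroskedastic noise. Linear corruptions can also be undone by matching covariances, with guarantees under spectral assumptions (Flamary et al., 2019).

The closest technical work concerns entropic optimal transport. Rigollet and Stromme (2022) proved dimension-free sampling bounds at fixed $\beta$, and Stromme (2023) obtained bounds in terms of covering numbers. Lemmas A.1 and A.3 are simple versions of these ideas. Those results compare the empirical coupling with the population coupling. Theorem 1 also controls how far the coupling moves its inputs. The bounds we know for that bias, such as those of Pooladian and Niles-Weed (2021), depend on the dimension. Lemma A.2 combines the Cauchy–Schwarz argument of Feydy et al. (2019) with the Gaussian domination method of Fröhlich, Simon and Spencer (1976). The hard-routing lower bound uses locally dense codes in the sense of Dumer, Micciancio and Sudan (2003).

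It is known that every bounded distribution admits *some* decomposition with small within-part covariance (Eldan, 2020; Boedihardjo et al., 2022). Lovász and Szegedy (2007) obtained weak regularity partitions from Voronoi cells of a derived, second-order distance. Here the original similarity, random data points and scalar offsets suffice.

Competing on many subpopulations at once is the goal of multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022), whose algorithms search over the groups using labels. Our router uses neither labels nor a search over shifts. Magen and Shamir (2023) showed that Lipschitz functions of Frobenius-bounded linear maps have exponential sample complexity. The lower bound in Theorem 2 reflects the same phenomenon.

## 6 Discussion

A memory classifier is robust to population shift when the shift is nearly constant on each cell. Nearest-memory routing cannot ensure this. Equal loads can, in any dimension, and soft routing achieves the best possible rate.

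The results have limits. The worst-case rate is logarithmic, although Theorem 2 shows that no algorithm improves it for these shifts. The two case studies use the offsets differently: they are frozen under population shift and refitted under corruption. We do not treat both changes together. Theorem 3 uses the memories' labels, since an arbitrary local classifier need not survive corruption. Finally, the factor $\log\log\log q_0$ in Theorem 1(b) remains open.

## References

- Boedihardjo, Strohmer, Vershynin (2022). Covariance's loss is privacy's gain. *Found. Comput. Math.*
- Chaudhuri, Dasgupta (2014). Rates of convergence for nearest neighbor classification. *NeurIPS.*
- Courty, Flamary, Tuia, Rakotomamonjy (2017). Optimal transport for domain adaptation. *IEEE TPAMI.*
- Cover, Hart (1967). Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory.*
- Dumer, Micciancio, Sudan (2003). Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inf. Theory.*
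- Dutta, Yang, Bernardis, Dobriban, Lee (2022). Memory classifiers: Two-stage classification for robustness in machine learning. arXiv:2206.05323.
- Eldan (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields.*
- Feydy, Séjourné, Vialard, Amari, Trouvé, Peyré (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS.*
- Flamary, Lounici, Ferrari (2019). Concentration bounds for linear Monge mapping estimation and optimal transport domain adaptation. Preprint.
- Fröhlich, Simon, Spencer (1976). Infrared bounds, phase transitions and continuous symmetry breaking. *Commun. Math. Phys.*
- Garcia, Stichtenoth (1996). On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory.*
- Kulkarni, Posner (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Trans. Inf. Theory.*
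- Landa, Coifman, Kluger (2021). Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM J. Math. Data Sci.*
- Lewis, Bhosale, Dettmers, Goyal, Zettlemoyer (2021). BASE layers: Simplifying training of large, sparse models. *ICML.*
- Lovász, Szegedy (2007). Szemerédi's lemma for the analyst. *Geom. Funct. Anal.*
- Magen, Shamir (2023). Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS.*
- Nutz (2021). *Introduction to Entropic Optimal Transport.* Lecture notes.
- Pooladian, Niles-Weed (2021). Entropic estimation of optimal transport maps. Preprint.
- Radovanović, Nanopoulos, Ivanović (2010). Hubs in space. *JMLR.*
- Rigollet, Stromme (2022). On the sample complexity of entropic optimal transport. Preprint.
- Rothblum, Yona (2021). Multi-group agnostic PAC learnability. *ICML.*
- Stromme (2023). Minimum intrinsic dimension scaling for entropic optimal transport. Preprint.
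- Tosh, Hsu (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML.*
- Tsfasman, Vlăduţ, Zink (1982). Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound. *Math. Nachr.*

## A Appendix

### A.1 Balanced couplings

**Definitions and notations.** Let $\hat P=\frac1q\sum_j\delta_{m_j}$, write $Pf=\int f\,dP$, and put $z=\phi(X)-\phi(m_J)$. For a balanced router, define

$$
T(p)=\mathbb E_X\,\mathrm{sim}(X,m_J),\qquad I(p)=\int\sum_jp_j\log(qp_j)\,dP\in[0,\log q].
$$

The function $\Psi$ is invariant under adding a constant to $b$, and tends to infinity with $\max b-\min b$. It therefore has a minimizer, which makes (1) balanced. The Gibbs variational principle gives $T(p)-I(p)/\beta\le\Psi(b)$ for every balanced $p$ and every $b$, with equality for the soft balanced router and its offsets. Hence

$$
\max_{p\text{ balanced}}\big(T(p)-I(p)/\beta\big)=\min_b\Psi(b). \tag{6}
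$$

Balancing offsets differ by at most 2. Otherwise one routing probability would be strictly smaller than another at every input.

We use the following standard fact (Nutz, 2021). For a bounded measurable cost, the entropic transport problem has bounded potentials, unique up to an additive constant. Applied to $P$ and itself, uniqueness lets us take the two potentials equal. Thus there is a bounded $f$ such that

$$
k(x,x')=e^{\beta\,\mathrm{sim}(x,x')-f(x)-f(x')}\quad\text{satisfies}\quad\int k(x,x')\,dP(x')=1\ \text{ for all }x .
$$

Put $\Phi_\beta=2Pf/\beta$. With $K(u,u')=e^{-\beta\|u-u'\|^2/2}$ and $a(x)=e^{\beta\|\phi(x)\|^2/2-f(x)}$, we have

$$
k(x,x')=a(x)\,a(x')\,K(\phi(x),\phi(x')).
$$

The Gaussian kernel $K$ is positive semidefinite, and hence so is $k$.

**Lemma A.1.** *The oscillation of $f$ is at most $2\beta$, and $k\ge e^{-4\beta}$. Moreover,*

$$
\iint k^2\,dP\,dP\le\int k(x,x)\,dP(x)\le N_\beta .
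$$

*Proof.* The identity $f(x)=\log\int e^{\beta\,\mathrm{sim}(x,x')-f(x')}dP(x')$ bounds the oscillation of $f$. Thus $\log k(x,\cdot)$ has oscillation at most $4\beta$. Since $k(x,\cdot)$ has mean one, $k\ge e^{-4\beta}$.

The integral operator with kernel $k$ is positive semidefinite and doubly stochastic. Its eigenvalues lie in $[0,1]$, so its squared Hilbert–Schmidt norm is at most its trace, which is $\int a^2\,dP$.

Let $S$ have positive measure and feature diameter at most $\rho$. For $x\in S$,

$$
1\ge\int_Sk(x,x')\,dP(x')\ge a(x)\,e^{-\beta\rho^2/2}\int_Sa\,dP .
$$

Multiplying by $a(x)$ and integrating over $S$ gives $\int_Sa^2\,dP\le e^{\beta\rho^2/2}$. Sum over a cover. ∎

### A.2 Gaussian domination

**Lemma A.2.** *Let $\nu$ be a probability measure on the inputs, and put $Z_\nu=\iint k\,d\nu\,d\nu$. For every orthogonal projection $\Pi$ of finite rank $s$,*

$$
W_\Pi(\nu):=\iint k(x,m)\,e^{\frac\beta4\|\Pi(\phi(x)-\phi(m))\|^2}\,dP(x)\,d\nu(m)\le2^{s/2}\sqrt{Z_\nu}.
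$$

*Proof.* For a vector $h$, expanding the square gives

$$
k(x,m)\,e^{\beta\langle h,\phi(x)-\phi(m)\rangle}=e^{\beta\|h\|^2/2}\,a(x)\,a(m)\,K(\phi(x),\phi(m)+h).
$$

The kernel $K$ defines a positive semidefinite bilinear form on finite measures. Consider the image of $a\,dP$ under $\phi$, and the image of $a\,d\nu$ under $\phi+h$. Their squared norms are $1$ and $Z_\nu$, because $K$ is translation invariant. By Cauchy–Schwarz,

$$
\iint k(x,m)\,e^{\beta\langle h,\phi(x)-\phi(m)\rangle}\,dP\,d\nu\le e^{\beta\|h\|^2/2}\sqrt{Z_\nu}.
$$

Take $h=\zeta/\sqrt{2\beta}$, where $\zeta$ is a standard Gaussian vector in the range of $\Pi$, and average over $\zeta$. The left side becomes $W_\Pi(\nu)$. On the right, $\mathbb Ee^{\|\zeta\|^2/4}=2^{s/2}$. ∎

For a balanced router, $I(p)$ is the relative entropy of the law of $(X,J)$ with respect to $P\otimes\mathrm{Unif}[q]$. Apply the Donsker–Varadhan inequality to $\log k(X,m_J)+\frac\beta4\|\Pi z\|^2$. Since $\mathbb E_X\log k(X,m_J)=\beta T(p)-Pf-\hat Pf$, we obtain

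$$
\frac14\,\mathbb E_X\|\Pi z\|^2\le\frac{Pf+\hat Pf}\beta-\Big(T(p)-\frac{I(p)}\beta\Big)+\frac{\log W_\Pi(\hat P)}\beta. \tag{7}
$$

This holds for every realization of the memories, every balanced router, and every $\beta$.

### A.3 Soft routing and unbalanced routing

**Lemma A.3.** *For $\beta\ge1$, we have $\mathbb E\min_b\Psi(b)\ge\Phi_\beta-7\sqrt{N_\beta/q}$.*

*Proof.* Let $b$ be a minimizer, and put $u_j=\beta b_j-f(m_j)$. The $u_j$ have oscillation at most $4\beta$. Define

$$
\bar k(x)=\frac1q\sum_jk(x,m_j),\qquad \pi_j(x)=\frac{k(x,m_j)}{q\,\bar k(x)}.
$$

Jensen's inequality with weights $\pi_j(x)$ gives

$$
\begin{aligned}
\beta\Psi(b)&=Pf+\hat Pf+\int\log\Big(\bar k\sum_j\pi_je^{-u_j}\Big)dP+\frac1q\sum_ju_j\\
&\ge Pf+\hat Pf+\int\log\bar k\,dP-\sum_j\Big(P\pi_j-\frac1q\Big)u_j .
\end{aligned}
$$

Put $\eta=\int|\bar k-1|\,dP$. Since $\int k(x,m_j)\,dP(x)=1$, we have $\sum_j|P\pi_j-1/q|\le\eta$. These coefficients sum to zero, so the last sum in the display is at most $2\beta\eta$.

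Also $\bar k\ge e^{-4\beta}$, so concavity of the logarithm gives $\log\bar k\ge-5\beta|\bar k-1|$. Hence $\Psi(b)\ge(Pf+\hat Pf)/\beta-7\eta$.

Finally, $\bar k(x)$ is an average of $q$ independent variables with mean one. Lemma A.1 gives $\mathbb E\eta\le\sqrt{N_\beta/q}$. ∎

**Proof of Theorem 1(a).** Let $p$ be balanced, with objective within $\delta$ of the maximum in (6). Here $\delta$ may depend on the memories. Apply (7) and Lemma A.2 to rank-one projections. The resulting bound does not depend on the direction, so

$$
\frac\lambda4\le\frac{Pf+\hat Pf}\beta-\min_b\Psi(b)+\delta+\frac{\log(2Z_{\hat P})}{2\beta}.
$$

Separating the diagonal terms gives $\mathbb EZ_{\hat P}\le1+N_\beta/q$. Take expectations, and use Lemma A.3, Jensen's inequality and $\log(1+t)\le\sqrt t$. This yields

$$
\mathbb E\lambda\le\frac2\beta+30\sqrt{N_\beta/q}+4\,\mathbb E\delta. \tag{8}
$$

The case $\delta=0$ is (2). For $\beta=\frac14\log q$, use $N_\beta\le\sqrt q$.

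For the converse, let $\phi(X)$ be uniform on $\{\pm D^{-1/2}\}^D$, with $D\ge32\log q$. For any vectors $v_1,\dots,v_q$ in the unit ball, the sub-Gaussian maximal inequality gives

$$
\mathbb E_X\min_j\|\phi(X)-v_j\|^2\ge1-2\sqrt{2\log q/D}\ge\tfrac12 . \tag{9}
$$

Some coordinate therefore has mean squared displacement at least $1/(2D)$. Take $D=\lceil32\log q\rceil$. ∎

**Proof of Theorem 1(c).** Use the introductory example with $N=2q$ and $\phi(x)=a_xe_0+\sqrt{1-a_x^2}\,e_x$, where the $e$'s are orthonormal. Routing an input to a memory of the other class moves the $e_0$ coordinate by at least $0.4$.

In each class, the inputs that are not memories have probability at least $1/4$. The nearest-memory rule sends all of them to one memory, so $\lambda\ge0.04$.

Under (1) with $b=0$, such an input gives each positive memory at least as much weight as each negative memory. The expected fraction of positive memories is $1/2$, so $\mathbb E\lambda\ge0.02$. ∎

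### A.4 Hard routing: upper bound

Let $T_q$ and $\lambda_q$ be the expected mean similarity and expected distortion of a hard balanced router with $q$ memories. Fix $\varepsilon$ with $1/\varepsilon\ge2$ an integer.

Let $\Sigma$ and $\hat\Sigma$ be the second-moment operators of $\phi$ under $P$ and $\hat P$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\varepsilon$. Its rank is at most $1/\varepsilon$. Split a unit vector into its components in the range and kernel of $\Pi$. Since $m_J$ has law $\hat P$, this gives

$$
\lambda\le2\,\mathbb E_X\|\Pi z\|^2+8\varepsilon+4\|\hat\Sigma-\Sigma\| .
$$

The last norm has expectation at most $q^{-1/2}$.

The projection $\Pi$ does not depend on the memories. Hence $\mathbb EW_\Pi(\hat P)=W_\Pi(P)\le2^{1/(2\varepsilon)}$ by Lemma A.2. Take expectations in (7), using Jensen's inequality and $I(p)\le\log q$. For every $\beta\ge1$,

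$$
\lambda_q\le8(\Phi_\beta-T_q)+\frac{8(\log q+1/\varepsilon)}\beta+8\varepsilon+\frac4{\sqrt q}. \tag{10}
$$

Since $I\ge0$, equation (6) and Lemma A.3 give $\Phi_\beta\le T_{q'}+7\sqrt{e^{2\beta}/q'}$ for every $q'$.

Set $q_1=2^{1/\varepsilon}$ and $q_{i+1}=q_i^{3/\varepsilon}$. Apply (10) with $q=q_i$, $\beta=(\log q_i)/\varepsilon$ and $q'=q_{i+1}=e^{3\beta}$. We obtain

$$
\lambda_{q_i}\le8\,(T_{q_{i+1}}-T_{q_i})+C\varepsilon .
$$

All $T_q$ lie in $[-1,1]$. Summing over $i\le1/\varepsilon$ shows that one of these $q_i$ has $\lambda_{q_i}\le C\varepsilon$. Each is at most $\exp((3/\varepsilon)^{1/\varepsilon})$. Taking $\varepsilon$ to be a sufficiently large constant times $\log\log\log q_0/\log\log q_0$ proves the upper bound in Theorem 1(b). ∎

### A.5 Hard routing: lower bound

The construction uses two cosets of a code. A word has many neighbors in the other coset that are closer than any other word in its own. Over a wide range of $q$, hard routing prefers these neighbors and gives up a feature that records the coset.

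**Codes.** We use algebraic-geometry codes that beat the Gilbert–Varshamov bound (Tsfasman et al., 1982). For each $\ell=7\cdot8^i$, the tower of Garcia and Stichtenoth (1996) has a function field over $\mathbb F_{64}$ with more than $\ell$ rational places and genus at most $\ell/7$. Goppa's construction gives a linear code $\mathcal C\subset\mathbb F_{64}^\ell$ with minimum distance at least $0.51\ell$ and codimension at most $0.653\ell$.

For large $\ell$, there are $\binom\ell{\ell/2}63^{\ell/2}\ge64^{0.664\ell}$ words of weight $\ell/2$. Some coset of $\mathcal C$ therefore contains a set $\mathcal B$ of at least $2^{\ell/16}$ such words. This coset differs from $\mathcal C$.

Let $\mathcal G$ be the union of the two cosets, which we call its *sides*. In characteristic two, adding a word of $\mathcal B$ permutes $\mathcal G$ and exchanges the sides. For each large integer $S$, choose $\ell$ with $S/96<\ell\le S/12$. This gives sets with

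$$
|\mathcal G_S|\le2^{S/2},\qquad|\mathcal B_S|\ge2^{S/1536},
$$

and $|\mathcal G_S|$ is a power of two.

**The distribution.** Fix a large integer $r$. Put $S_l=\lceil10^5r\cdot1.0001^l\rceil$, and let $U$ be a constant with $1.0001^U\ge3$. The distribution has $U$ *code parts* and one *cube part*, each with probability $\omega=1/(U+1)$. Different parts have orthogonal features.

In code part $e\in\{0,\dots,U-1\}$, an input has $r$ levels. Level $i$ consists of a uniform word $a_i\in\mathcal G_{S_{e+iU}}$, of length $\ell_i$, and a uniform bit string $t_i$. All of these are independent. Choose the length of $t_i$ so that levels $1,\dots,i$ together have exactly $2^{S_{e+iU}}$ values. This is possible because the exponent at least doubles from one level to the next.

Let $\theta=e^{-100}$. Let $E_i$ be the event that two inputs agree on all levels before $i$ and on $t_i$. Within a code part, define

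$$
2r\cdot\mathrm{sim}(x,x')=\sum_{i=1}^r\Big(\mathbf 1[E_i]\,e^{-200\,\mathrm{dist}(a_i,a_i')/\ell_i}+\frac\theta4\,\mathbf 1[a_i,a_i'\text{ are on the same side}]\Big),
$$

where $\mathrm{dist}$ is Hamming distance. This is a sum of products of positive semidefinite kernels. The exponential equals $\theta$ when $a_i-a_i'\in\mathcal B$. It is at most $\theta/4$ for distinct words on the same side.

The cube part has features $(1,u)/\sqrt2$, with $u$ uniform on $\{\pm D^{-1/2}\}^D$ and $D=32S_U=O(r)$. All similarities lie in $[0,1]$.

We show that $\mathbb E\lambda\ge c/r$ for every $q\le2^{3^r}$. For $q\le2^{S_U}$, inequality (9) on the cube part gives $\lambda\ge\omega/(4D)$.

For larger $q$, use the intervals $[(1-\frac1{2000})S_l,(1-\frac1{4000})S_l]$, of which consecutive ones overlap. One of them, with $l=e+iU$ and $1\le i\le r$, contains $\log_2q$. Fix this part $e$ and level $i$, and write $S=S_l$. Since $S\ge10^5r$,

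$$
\frac{2^S}{|\mathcal B_S|\,q}\le2^{-15r},\qquad \frac q{2^S}\le2^{-25r}. \tag{11}
$$

Put $M=(i-1)+(r-1)\theta/4$. Below, $o(1)$ refers to $r\to\infty$, uniformly in $q$.

**A routing that changes sides.** Couple part $e$ with itself as follows. Copy the levels before $i$ and the string $t_i$. Add a uniform word of $\mathcal B_S$ to $a_i$. Resample the later levels while keeping their sides. Every coupled pair has $2r\cdot\mathrm{sim}\ge M+\theta$.

View this coupling as a measure of mass $\omega$. Its density $\kappa$ with respect to $P\otimes P$ satisfies

$$
\kappa\le\frac{2^{S+r}}{\omega|\mathcal B_S|}\le \frac{q\,2^{-14r}}\omega .
$$

Let $\bar\kappa(x)=\frac1q\sum_j\kappa(x,m_j)$. Send $x$ to memory $j$ with probability $\kappa(x,m_j)/(q\max\{1,\bar\kappa(x)\})$. This partial routing stays inside part $e$, and gives each memory load at most $1/q$.

For $x$ in part $e$, the variable $\bar\kappa(x)$ has mean one and variance at most $2^{-14r}/\omega$. The expected routed mass is therefore $\omega(1-O(2^{-7r}))$. Its expected total similarity, multiplied by $2r$, is at least $\omega(M+\theta-o(1))$.

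An optimal balanced router collects at least as much similarity inside part $e$ as this partial routing does. Otherwise, keep its flows with both ends outside part $e$, insert the partial routing, and fill the remaining capacities arbitrarily. Flows between different parts have similarity zero and all similarities are nonnegative, so this would improve it.

**Every optimal routing changes sides.** By (11), the inputs that agree with some memory on levels $1,\dots,i$ have mass at most $2^{-25r}$. For every other input in part $e$, and every memory in that part, the events $E_j$ with $j>i$ fail. Hence

$$
2r\cdot\mathrm{sim}\le M+\frac\theta2+\mathbf 1[\text{the sides at level }i\text{ differ}].
$$

Compare this with the preceding lower bound. For large $r$, the expected mass routed within part $e$ to the opposite side at level $i$ is at least $\omega\theta/4$.

The side term at level $i$ contributes a feature block $\sqrt{\theta/(8r)}\,v_{\mathrm{side}}$, with $v_0,v_1$ orthonormal. Changing sides gives squared displacement $\theta/(4r)$ in the direction $(v_0-v_1)/\sqrt2$. Therefore

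$$
\mathbb E\lambda\ge\frac{\omega\theta^2}{16r}.
$$

Taking $r=\lceil\log_3\log_2q_0\rceil$ completes the proof of Theorem 1(b). ∎

### A.6 Population shift

**Estimated offsets.** Fix the memories. Let $b$ be the population offsets, and let $\hat b$ be fitted on $n'$ independent inputs. Write $p$ and $\hat p$ for their routers. After adding constants, both vectors lie in $[0,2]^q$.

On this cube, the integrand of (3), including its factor $1/\beta$, is bounded by 3 and is 1-Lipschitz in the supremum norm. Dudley's entropy bound gives $\mathbb E[\Psi(\hat b)-\Psi(b)]\le C\sqrt{q/n'}$. Since $p$ is balanced, substituting (1) shows that

$$
\int\mathrm{KL}\big(p(x)\,\|\,\hat p(x)\big)\,dP(x)=\beta\big(\Psi(\hat b)-\Psi(b)\big).
$$

By Pinsker's inequality, for $n'\ge q^4/4$ and $\beta=\frac14\log q$,

$$
\mathbb E\int\mathrm{TV}\big(p(x),\hat p(x)\big)\,dP(x)\le C\sqrt\beta\,(q/n')^{1/4}\le\frac C{\log q}. \tag{12}
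$$

Squared displacements are at most 4. Thus $\hat p$ also has expected distortion at most $C/\log q$.

**Upper bound in Theorem 2.** Let $\hat\lambda$ be the distortion of $\hat p$, and let

$$
\alpha_j=\int\hat p_j(x)\mathbf 1[h_j(x)\ne y]\,dP-\inf_{h\in H}\int\hat p_j(x)\mathbf 1[h(x)\ne y]\,dP .
$$

The weights lie in $[0,1]$ and are independent of the third part of the sample. The standard VC bound gives $\mathbb E\alpha_j\le C\sqrt{d/n}$.

Take any $Q\in\mathcal Q_L$, with weight $w$, and any $h\in H$. The weight has mean one and oscillation at most $2L$, so $0\le w\le1+2L$. Put $\Delta=\mathbf 1[h_J(X)\ne Y]-\mathbf 1[h(X)\ne Y]$. With the training data fixed, (4) gives

$$
\begin{aligned}
R_Q(F)-R_Q(h)=\mathbb E_{X,Y}[w(X)\Delta]
&\le\mathbb E_{X,Y}[w(m_J)\Delta]+L\sqrt{\hat\lambda}\\
&\le(1+2L)\sum_j\alpha_j+L\sqrt{\hat\lambda}.
\end{aligned}
$$

The right side does not depend on $Q$ or $h$. Take the supremum and then the expectation, and use $q\sqrt{d/n}\le1/q$. ∎

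**Lower bound in Theorem 2.** There are $2n^2$ unit vectors in $\mathbb R^D$, with $D=\lceil C\log n\rceil$, whose pairwise distances are at least one. Random normalized sign vectors suffice. Let the input be uniform on these vectors, and let the similarity be their inner product.

Group the vectors into $n^2$ pairs. Independently for each pair, assign the labels $(+1,-1)$ or $(-1,+1)$ at random. Call the labeling $y(x)$. The sample meets at most $n$ pairs, so every learner has $\mathbb ER_P(F)\ge\frac12-\frac1{2n}$, averaged over the labeling.

Let $\varepsilon=L/(2\sqrt D)\le1$ and $w_\pm=1\pm\varepsilon y$. These are probability densities, and they are $L$-regular with $V=(L/\sqrt D)I$. Under each shift $Q_\pm$, a constant classifier has error $(1-\varepsilon)/2$.

Since $P=(Q_++Q_-)/2$, the average of the two expected regrets is at least $\varepsilon/2-1/(2n)$. For large $n$, this is at least $cL/\sqrt{\log n}$. Some fixed labeling attains the bound. ∎

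### A.7 Unknown corruptions

Regard the pair $(X,\tilde X)$ as the input, and give it the features $A^{1/2}\phi(X)$, which lie in the unit ball. The scores actually used by the router are

$$
\langle\phi(\tilde X),\phi(m_j)\rangle=\langle A^{1/2}\phi(X),A^{1/2}\phi(m_j)\rangle+\langle\tau,\phi(m_j)\rangle+\langle\xi,\phi(m_j)\rangle .
$$

The derivation of (6) applies to any integrable scores. So the refitted router maximizes mean score minus $I/\beta$ among all balanced routers on these pairs.

The term involving $\tau$ has the same mean for every balanced router. For every router, the noise term has mean at most

$$
\int\max_j|\langle\xi,\phi(m_j)\rangle|\,d\Pr\le\sigma\sqrt{2\log(2q)}
$$

in absolute value. The refitted router is therefore within $\delta=2\sigma\sqrt{2\log(2q)}$ of optimal for the features $A^{1/2}\phi$. By (8), its distortion $\lambda_A$ for those features satisfies

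$$
\mathbb E\lambda_A\le C\Big(\frac1{\log q}+\sigma\sqrt{\log q}\Big). \tag{13}
$$

Let $G$ be 1-regular with operator $V$, and put $g(x)=G(A\phi(x)+\tau)$. Since $\|VA^{1/2}\|_{\mathrm{HS}}\le1$, the function $g$ is 1-regular for the features $A^{1/2}\phi$. Also $\mathbb E\|V\xi\|^2\le\sigma^2$, so Markov's inequality gives

$$
\Pr[Yg(X)<\gamma/2]\le\Pr[YG(\phi(\tilde X))<\gamma]+4\sigma^2/\gamma^2. \tag{14}
$$

If $y_J\ne Y$, then at least one of the following holds:

$$
Yg(X)<\gamma/2,\qquad y_Jg(m_J)<\gamma/2,\qquad|g(X)-g(m_J)|\ge\gamma .
$$

Balance makes $J$ uniform given the labeled memories, so $(m_J,y_J)$ has law $P$. The first two events therefore have the same probability. By (4), the third has probability at most $\mathbb E\lambda_A/\gamma^2$. Combine (13) and (14), and take the infimum over $G$.

If the corrupted features lie in the unit ball, (12) applies to the corrupted distribution. Estimating the offsets from $q^4$ inputs then adds at most $C/\log q$ to the error. This proves Theorem 3. ∎
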